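# An Exact Convex Reformulation of the Regularized Structured Total Least Squares Problem for ∗-Algebra Structures with Commuting Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized structured total least squares (RSTLS) problem corrects a noisy system $Ax\approx b$ by a structured matrix $E$ while penalizing $\|Lx\|^2$. Beck, Ben-Tal and Kanzow solved it globally when $A$, $E$ and $L$ are simultaneously diagonalizable, by splitting it into scalar problems. We assume only that $A$ and $E$ belong to a matrix ∗-algebra and that $L^*L$ commutes with this algebra, and we prove that the problem has an exact convex reformulation. The data term may be any convex function of $(A+E)x$, so the problem need not split. Cropped, subsampled and color images are covered. For real rational data and the data term $\|M(A+E)x-b\|^2$, an $\varepsilon$-optimal solution can be found in polynomial time. The commutation condition is sharp: it holds if and only if the optimal RSTLS value is convex in $b$ for every $A$ in the algebra. Moreover, whenever a fixed real rational algebra and regularizer violate it, the problem over their block diagonal copies, with arbitrary $M$, is NP-hard. Under the commutation condition we also obtain strong duality for the constrained problem, with any number of constraints and possibly singular $A$.

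## 1 Introduction

When both the matrix and the righthand side of a system $Ax\approx b$ are inexact, the total least squares (TLS) approach looks for the smallest corrections that make the system consistent [13]. In image deblurring the correction $E$ must itself be a blurring operator, so it is confined to a subspace $\mathcal L$. Since $A$ is ill-conditioned, a penalty on $x$ is also needed. This leads to the regularized structured TLS problem

$$\text{(RSTLS):}\qquad \inf_{E\in\mathcal L,\ x}\ \|E\|^2+\|(A+E)x-b\|^2+\rho\|Lx\|^2 .$$

The problem is nonconvex, and global solutions are known mainly in special cases. Without regularization, block circulant structures reduce to small TLS problems [4]. Without structure, the problem reduces to a one-dimensional search [5]. This search has a hidden convex form when $L=I$ [19] and can be done by branch and bound for general $L$ [18]; singular regularizers are also studied in [16]. For general structures there are methods that converge to critical points [7], and convex relaxations that need not be exact [11, 15].

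The closest earlier result is that of Beck, Ben-Tal and Kanzow [6]. They assume that $\mathcal L$ consists of all matrices diagonalized by a given unitary matrix, and that $A,L\in\mathcal L$. For these *simultaneously diagonalizable* (SD) structures they split (RSTLS) into scalar problems and make each one unimodal. They also prove strong duality for the version with one constraint on $\|Lx\|$, when $A$ is nonsingular and the optimal multiplier is positive. Their decomposition requires commuting matrices and a data term that is diagonal in the same basis. In general it is lost as soon as one pixel is missing.

The main contribution of this paper is to show that the problem is convex in suitable variables, and to determine exactly when this happens for ∗-algebra structures. Let $\mathcal L$ be any ∗-algebra containing $A$.

- If $L^*L$ commutes with $\mathcal L$, the problem has an exact convex reformulation for *every* convex function of $(A+E)x$ as data term (Theorem 3.1 and Corollary 3.1). For real rational least squares data it is solvable to accuracy $\varepsilon$ in polynomial time (Theorem 4.1).
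- If $L^*L$ does not commute with $\mathcal L$, the optimal value is nonconvex in $b$ for some $A\in\mathcal L$ (Theorem 5.1). For a fixed real rational pair of this kind, block diagonal copies coupled by a least squares data term give an NP-hard problem (Theorem 5.2).

Several ingredients are borrowed. For $A=0$, the convexity we prove is related to the variational formula for the nuclear norm [2]. Replacing $EE^*$ by a matrix variable is the usual lifting of quadratic matrix programming [3]. Lemma 3.1 is a form of the solvability of an algebraic Riccati equation [14], and Lemma 4.1 is essentially the Procrustes description of the Bures distance [9]. Deriving hardness from a nonconvex separable penalty follows the pattern of [10]. To our knowledge, the exact reformulation, its converse and the complexity classification are new.

Section 2 formulates the problem and lists structures from image deblurring. Section 3 proves the convex reformulation. Section 4 treats polynomial time solvability, uniqueness and attainment. Section 5 shows that the commutation condition is necessary, and Section 6 deals with the constrained problem. Section 7 gives a fast method for incompletely observed images with SD structure.

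### 1.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $H^*$ for the conjugate transpose and $H^\dagger$ for the Moore–Penrose inverse. Vectors carry the Euclidean norm. Matrices carry the Frobenius norm and the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The order $\preceq$ is the semidefinite order, and $C$ is a *contraction* if $CC^*\preceq I$. Projections are always orthogonal.

## 2 RSTLS for ∗-Algebra Structures

### 2.1 Problem Formulation

Throughout the paper $\mathcal L\subseteq\mathbb F^{n\times n}$ is a *∗-algebra*: a linear subspace that contains $I$ and is closed under products and under $H\mapsto H^*$. We assume that $A\in\mathcal L$ and $\rho>0$. The matrix $L$ has $n$ columns and may be rectangular or rank deficient. The *commutation condition* is

$$L^*L\,H=H\,L^*L\qquad\text{for every }H\in\mathcal L. \tag{2.1}$$

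For a convex function $f:\mathbb F^n\to(-\infty,\infty]$ we consider

$$\inf_{E\in\mathcal L,\ x\in\mathbb F^n}\ f((A+E)x)+\|E\|^2+\rho\|Lx\|^2. \tag{2.2}$$

The principal special case is

$$\inf_{E\in\mathcal L,\ x\in\mathbb F^n}\ \|M(A+E)x-b\|^2+\|E\|^2+\rho\|Lx\|^2, \tag{2.3}$$

where the *observation matrix* $M$ is arbitrary. For $M=I$ this is (RSTLS).

We will use the following standard facts.

**Lemma 2.1** *(i) Every real function of a Hermitian matrix of $\mathcal L$ belongs to $\mathcal L$. Also, $H^\dagger\in\mathcal L$ for every $H\in\mathcal L$.*

*(ii) Every $H\in\mathcal L$ can be written as $(HH^*)^{1/2}U$ with $U\in\mathcal L$ unitary.*

*(iii) The unitary matrices of $\mathcal L$ span $\mathcal L$ over $\mathbb R$.*

**Proof:** (i). A function of a Hermitian matrix is a polynomial in that matrix, and $H^\dagger=H^*(HH^*)^\dagger$.

(ii). For nonsingular $H$ take $U=(HH^*)^{-1/2}H$. In general, apply this to $H+\eta I$ and let $\eta\to0$ along a subsequence.

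(iii). If $H\in\mathcal L$ is orthogonal to all these matrices, then (ii) gives $0=\langle U,H\rangle=\operatorname{tr}(HH^*)^{1/2}$, so $H=0$. □

### 2.2 Structures Associated with Image Deblurring

For a unitary matrix $Q$ let $\mathcal L_Q=\{Q^*\operatorname{diag}(\lambda)Q:\lambda\in\mathbb F^n\}$. Periodic boundary conditions give this structure with $Q$ the Fourier transform. Reflexive boundary conditions with a symmetric point spread function give it with $Q$ the cosine transform [6].

1. **SD structures.** The space $\mathcal L_Q$ is a ∗-algebra, and (2.1) holds if and only if $L^*L\in\mathcal L_Q$. This contains the setting of [6].

2. **Incomplete observations.** Unknown boundaries can be modelled by a periodic blur on a larger domain followed by cropping [1]. This is (2.3) with $\mathcal L=\mathcal L_Q$ and $M$ a selection of rows. Missing pixels, subsampling and correlated noise correspond to other choices of $M$.

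3. **Color images.** Blurs that mix $c$ channels form the algebra $\mathbb F^{c\times c}\otimes\mathcal L_Q$, which is noncommutative for $c\ge2$. Condition (2.1) holds for $L=I_c\otimes L_0$ with $L_0\in\mathcal L_Q$.

4. **Several frames with a common blur.** Here $\mathcal L=I_r\otimes\mathcal L_Q$. Condition (2.1) holds when $L$ stacks a spatial regularizer $I_r\otimes L_0$, with $L_0\in\mathcal L_Q$, and any temporal regularizer $T\otimes I$.

In each case $f$ may also be an $\ell_1$ or Poisson data term. As in [6], we do not treat zero boundary conditions or restrictions on the support of the blur error, since these do not give algebras.

## 3 Convex Reformulation of the RSTLS Problem

We introduce a matrix variable $D$ in place of $EE^*$ and set

$$S(E,D)=AA^*+AE^*+EA^*+D=(A+E)(A+E)^*+(D-EE^*).$$

This matrix is affine in $(E,D)$. The first lemma shows that any slack in $EE^*\preceq D$ can be removed without leaving $\mathcal L$ and without decreasing $S$.

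**Lemma 3.1** *Let $E,D\in\mathcal L$ satisfy $EE^*\preceq D$. Then there is $\tilde E\in\mathcal L$ such that*

$$\tilde E\tilde E^*=D,\qquad (A+\tilde E)(A+\tilde E)^*\succeq S(E,D).$$

**Proof:** Put $\Phi(F)=A(F-E)^*+(F-E)A^*$. We need $F\in\mathcal L$ with $FF^*=D$ and $\Phi(F)\succeq0$.

Suppose first that $A$ is nonsingular and $EE^*\prec D$. The set

$$\mathcal C=\{F\in\mathcal L:FF^*\preceq D\}=\{D^{1/2}C:\ C\in\mathcal L\text{ is a contraction}\}$$

is convex and compact. For small $s>0$ it contains $E+sA$, and $\Phi(E+sA)=2sAA^*\succ0$. Hence $\det\Phi$ attains a positive maximum over $\{F\in\mathcal C:\Phi(F)\succeq0\}$, say at $\tilde E$. Let $\Lambda=\Phi(\tilde E)^{-1}\in\mathcal L$. Differentiating $\log\det\Phi$ along segments of $\mathcal C$ gives

$$\langle\Lambda A,F-\tilde E\rangle\le0\qquad\text{for every }F\in\mathcal C .$$

Thus $D^{-1/2}\tilde E$ maximizes $\langle T,C\rangle$ over the contractions $C\in\mathcal L$, where $T=D^{1/2}\Lambda A$ is nonsingular. By the singular value decomposition, the only maximizer among all contractions is the unitary matrix $(TT^*)^{-1/2}T$, and this matrix lies in $\mathcal L$. Therefore $D^{-1/2}\tilde E$ is unitary, and $\tilde E\tilde E^*=D$.

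In general, apply the first case to $A+\eta I$ and $D+\eta I$ for small $\eta>0$. The resulting matrices are bounded, and any limit point as $\eta\to0$ has the required properties. □

We can now state the main result.

**Theorem 3.1 (Hidden convexity)** *Let $\mathcal L$ be a ∗-algebra and $A\in\mathcal L$. Let $L_1,\dots,L_p$ each satisfy (2.1), and put $J_j=(L_j^*L_j)^{1/2}$. For $z\in\mathbb F^n$, Hermitian $D\in\mathcal L$ and $t\in\mathbb R^p$, the following are equivalent.*

*(a) There are $E\in\mathcal L$ and $x\in\mathbb F^n$ with*

$$z=(A+E)x,\qquad EE^*\preceq D,\qquad \|L_jx\|^2\le t_j\quad(j=1,\dots,p).$$

*(b) There are $E\in\mathcal L$ and $\tau\in\mathbb R$ such that, with $S=S(E,D)$,*

$$\begin{pmatrix}D&E\\E^*&I\end{pmatrix}\succeq0,\quad\begin{pmatrix}S&z\\z^*&\tau\end{pmatrix}\succeq0,\quad\begin{pmatrix}S&J_jz\\z^*J_j&t_j\end{pmatrix}\succeq0\quad(j=1,\dots,p). \tag{3.1}$$

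*In particular, the set $\mathcal K$ of triples $(z,D,t)$ satisfying (a) is convex.*

**Proof:** Each $J_j$ is a polynomial in $L_j^*L_j$, so it commutes with $\mathcal L$. The first inequality in (3.1) is equivalent to $EE^*\preceq D$.

Assume (a), and let $H=A+E$. Then $S\succeq HH^*$. For every vector $u$,

$$\begin{pmatrix}HH^*&Hu\\u^*H^*&\|u\|^2\end{pmatrix}=\begin{pmatrix}H\\u^*\end{pmatrix}\begin{pmatrix}H\\u^*\end{pmatrix}^*\succeq0 .$$

Taking $u=x$, and then $u=J_jx$ (for which $Hu=J_jz$), gives (3.1) with $\tau=\|x\|^2$.

Assume (b). Take $\tilde E$ from Lemma 3.1 and let $H=A+\tilde E$. Since $HH^*\succeq S$, the inequalities in (3.1) remain true with $HH^*$ in place of $S$. The second one then shows that $z$ lies in the range of $H$, so $x=H^\dagger z$ satisfies $Hx=z$. Since $H^\dagger\in\mathcal L$ commutes with $J_j$, the Schur complement of the third inequality gives

$$\|L_jx\|^2=\|H^\dagger J_jz\|^2=(J_jz)^*(HH^*)^\dagger(J_jz)\le t_j .$$

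Thus $(\tilde E,x)$ satisfies (a). Finally, (3.1) is a system of linear matrix inequalities in $(z,D,t,E,\tau)$, so $\mathcal K$ is convex. □

**Corollary 3.1** *In the setting of Theorem 3.1, let $g(z,D,t)$ be an extended-valued convex function that is nondecreasing in $D$ and in $t$. Then*

$$\inf_{E\in\mathcal L,\ x}\ g\big((A+E)x,\ EE^*,\ (\|L_jx\|^2)_j\big)=\inf\{g(z,D,t):\ (3.1)\text{ holds}\},$$

*and one infimum is attained if and only if the other is. In particular, under (2.1), problem (2.2) is equivalent to minimizing $f(z)+\operatorname{tr}D+\rho t$ subject to (3.1) with $p=1$, and the function*

$$\Omega(z)=\inf\{\|E\|^2+\rho\|Lx\|^2:\ E\in\mathcal L,\ (A+E)x=z\} \tag{3.2}$$

*is finite and convex.*

**Proof:** Every pair $(E,x)$ gives a point of $\mathcal K$ with the same value. Every point of $\mathcal K$ gives, by (a) and monotonicity, a pair whose value is no larger. The function $\Omega$ is the infimum of $\operatorname{tr}D+\rho t$ over the sections of the convex set $\mathcal K$, so it is convex. It is finite because $E=I-A$, $x=z$ is feasible. □

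The corollary also covers weighted norms $\|WE\|^2=\operatorname{tr}(WDW^*)$ and bounds on the spectral norm of $E$, in any combination.

## 4 Solution and Analysis of the RSTLS Problem

### 4.1 Solution in Polynomial Time

For the Frobenius norm, the corrected matrix can be recovered from $S$ in closed form.

**Lemma 4.1** *Let $A$ be nonsingular, and let $S\in\mathcal L$ be positive semidefinite. Then $H_S=(A^*)^{-1}(A^*SA)^{1/2}$ is the unique minimizer of $\|H-A\|$ over all $H\in\mathcal L$ with $HH^*=S$, and*

$$\beta(S):=\|H_S-A\|^2=\operatorname{tr}S+\|A\|^2-2\operatorname{tr}(A^*SA)^{1/2}.$$

*If $S=S(E,D)$ with $EE^*\preceq D$, then $\beta(S)\le\operatorname{tr}D$.*

**Proof:** Clearly $H_S\in\mathcal L$ and $H_SH_S^*=S$. If $HH^*\preceq S$ and $T=A^*H$, then

$$\langle A,H\rangle=\operatorname{Re}\operatorname{tr}T\le\operatorname{tr}(TT^*)^{1/2}\le\operatorname{tr}(A^*SA)^{1/2}.$$

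The first inequality is an equality only if $T\succeq0$. When $HH^*=S$, this means $H=H_S$, which proves the first assertion. For the second, take $H=A+E$ to get $\beta(S)\le\operatorname{tr}S+\|A\|^2-2\langle A,A+E\rangle=\operatorname{tr}D$. □

**Theorem 4.1** *Let $\mathbb F=\mathbb R$ and assume (2.1). Given a rational basis of $\mathcal L$ and rational $A,L,M,b,\rho$ and $\varepsilon\in(0,1)$, a rational pair $(E,x)$ with $E\in\mathcal L$ and value within $\varepsilon$ of the infimum in (2.3) can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof:** Put $N=\rho L^TL$ and $\Psi(H,x)=\|H-A\|^2+\|MHx-b\|^2+x^TNx$. The optimal value $v^*$ is at most $\|b\|^2$. We write $2^{\rm poly}$ for a bound whose logarithm is polynomial in the input length and $\log(1/\varepsilon)$. It suffices to achieve an error of $O(\varepsilon)$.

*Step 1: reduction to nonsingular $A$ and $N$.* Replacing $A$ by $A+\eta I$ changes $\sqrt\Psi$ by at most $\eta\sqrt n$. Among any $n+1$ small rational values of $\eta$, one makes $A+\eta I$ nonsingular. So we may assume that $A$ is nonsingular.

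Let $\Psi(H,x)\le v^*+\varepsilon$ and $z=Hx$. Let $\Pi$ be the projection onto $\operatorname{Null}(N)$, which commutes with $\mathcal L$. The nonzero singular values of $N$ and $M\Pi$ are at least $2^{-\rm poly}$. Hence $H$, $Mz$ and $(I-\Pi)x$ have norm at most $2^{\rm poly}$, and so do $(I-\Pi)z=H(I-\Pi)x$ and

$$z'=(I-\Pi)z+(M\Pi)^\dagger M\Pi z .$$

Note that $Mz'=Mz$ and $N^{1/2}z'=N^{1/2}z$. Write $H=TU$ as in Lemma 2.1(ii), and set $H'=(T+\tau I)U$ and $x'=H'^{-1}z'$, where $\tau>0$. Then

$$N^{1/2}x'=H'^{-1}H\,N^{1/2}x,$$

and $H'^{-1}H$ is a contraction. Also $\|H'-H\|=\tau\sqrt n$ and $\|x'\|\le\|z'\|/\tau$. A choice $\tau=2^{-\rm poly}$ therefore gives $\Psi(H',x')\le v^*+2\varepsilon$ with $\|x'\|\le2^{\rm poly}$.

Consequently, replacing $N$ by $N+\eta I$ with a suitable $\eta=2^{-\rm poly}$ raises the optimal value by at most $3\varepsilon$, and it never lowers $\Psi$. So we may assume that $N\succ0$.

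*Step 2: a semidefinite program.* Minimizing over $x$ and using (2.1), we obtain

$$\min_x\Psi(H,x)=\|H-A\|^2+\theta(HH^T),\qquad\theta(S)=b^T(I+MN^{-1}SM^T)^{-1}b. \tag{4.1}$$

Consider minimizing $\operatorname{tr}D+t$ over $E\in\mathcal L$, symmetric $D\in\mathcal L$ and $t\in\mathbb R$, subject to

$$\begin{pmatrix}D&E\\E^T&I\end{pmatrix}\succeq0,\quad\begin{pmatrix}I+MN^{-1}S(E,D)M^T&b\\b^T&t\end{pmatrix}\succeq0,\quad\operatorname{tr}D+t\le n+\|b\|^2+2 .$$

Taking $D=EE^T$ shows that the optimal value is at most $v^*$. The feasible set contains a ball of radius $2^{-\rm poly}$ around $(E,D,t)=(0,I,\|b\|^2+1)$, and it lies in a ball of radius $2^{\rm poly}$. A rational semidefinite program with such inner and outer balls can be solved to accuracy $\varepsilon$, by a rational feasible point, in polynomial time [12, Theorem 1.1].

*Step 3: recovery.* Let $(E,D,t)$ be that point and $S=S(E,D)$. By Lemma 4.1, the value of (4.1) at $H_S$ is at most $\operatorname{tr}D+t\le v^*+\varepsilon$. The function (4.1) has Lipschitz constant $2^{\rm poly}$ on the unit ball of $\mathcal L$ around $H_S$. The square root of a rational positive semidefinite matrix can be approximated to accuracy $2^{-\rm poly}$ in polynomial time. We approximate $H_S$ in this way, project the result onto $\mathcal L$, and solve the linear least squares problem for $x$ exactly. □

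### 4.2 Uniqueness and Attainment of the Solution

The following result extends [6, Theorem 4.2(iii)].

**Theorem 4.2** *Assume (2.1). If $A$ is nonsingular and $f$ is finite, strictly convex and coercive, then (2.2) has a unique optimal solution.*

**Proof:** Let $J=(L^*L)^{1/2}$, and let $\varphi(z,S)$ be the infimum of all $t$ that satisfy the last inequality in (3.1). This function is closed, convex, nonnegative and nonincreasing in $S$. For positive semidefinite $S\in\mathcal L$ define

$$\Gamma(z,S)=f(z)+\beta(S)+\rho\varphi(z,S).$$

By Lemma 4.1 and the proof of Theorem 3.1, the objective of (2.2) at $(H-A,x)$ is at least $\Gamma(Hx,HH^*)$.

The function $\Gamma$ is closed and coercive. It is strictly convex because $X\mapsto\operatorname{tr}X^{1/2}$ is strictly concave. Let $(z,S)$ be its unique minimizer. If $S$ were singular, then for small $\eta>0$

$$\beta(S+\eta I)\le\beta(S)+n\eta-2\sigma_{\min}(A)\sqrt\eta<\beta(S),$$

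contradicting optimality. So $S$ is nonsingular, and $H=H_S$, $x=H_S^{-1}z$ attain the value $\Gamma(z,S)$.

Any optimal pair must satisfy $Hx=z$, $HH^*=S$ and $\|H-A\|^2=\beta(S)$. By Lemma 4.1 it is the pair just constructed. □

## 5 Necessity of the Commutation Condition

Let $v(A,b)$ denote the optimal value of (RSTLS). For SD structures, the assumption $L\in\mathcal L$ of [6] implies (2.1). For noncommutative algebras it does not, and it does not suffice for convexity.

**Example 1:** Let $\mathcal L=\mathbb R^{2\times2}$, $A=I$ and $L=\operatorname{diag}(1,0)$. Taking $x=te_2$ and $A+E=(e_1,\ b/t)$ with $t\to\infty$ gives $v(I,b)\le1$ for every $b$. On the other hand, $v(I,0)=0<v(I,e_1)$. A bounded nonconstant function on $\mathbb R^2$ is not convex. □

### 5.1 Characterization of Convexity

A subspace is called *invariant* if every matrix of $\mathcal L$ maps it into itself.

**Lemma 5.1** *Let $\mathcal X\ne\{0\}$ be a subspace that contains no nonzero invariant subspace. Then there are a vector $y$ and a projection $P\in\mathcal L$ such that*

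*(i) $\|Cy\|=\|CP\|$ for every $C\in\mathcal L$, and in particular $Py=y$;*

*(ii) $y\notin\mathcal X$ and $\mathcal Ly\cap\mathcal X\ne\{0\}$;*

*(iii) $\mathcal Lu=\mathcal Ly$ for every nonzero $u\in\mathcal Ly\cap\mathcal X$.*

**Proof:** Choose a nonzero $x_0\in\mathcal X$ that minimizes $\dim\mathcal Lx_0$. Let $Y$ be the projection of $x_0x_0^*$ onto $\mathcal L$. It is Hermitian, and

$$\|Cx_0\|^2=\langle Y,C^*C\rangle=\operatorname{tr}CYC^*\qquad(C\in\mathcal L).$$

Taking for $C$ the spectral projections of $Y$ shows that $Y\succeq0$ and that $P_0x_0=x_0$, where $P_0$ projects onto the range of $Y$. Hence $y_0=(Y^\dagger)^{1/2}x_0$ satisfies $\|Cy_0\|=\|CP_0\|$ and $\mathcal Ly_0=\mathcal Lx_0$.

The invariant subspace $\mathcal Ly_0$ is not contained in $\mathcal X$. By Lemma 2.1(iii), there is a unitary $U\in\mathcal L$ with $y=Uy_0\notin\mathcal X$. With $P=UP_0U^*$ we get (i) and (ii). Property (iii) follows from $\mathcal Ly=\mathcal Lx_0$ and the minimality of the dimension. □

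**Theorem 5.1** *Let $\mathcal L$ be a ∗-algebra and let $L$ be arbitrary. The function $b\mapsto v(A,b)$ is convex for every $A\in\mathcal L$ if and only if (2.1) holds.*

**Proof:** Under (2.1), $v(A,b)=\inf_z\{\|z-b\|^2+\Omega(z)\}$ is convex by Corollary 3.1.

Conversely, assume that $v(A,\cdot)$ is convex for every $A\in\mathcal L$ and that (2.1) fails. Put $N=\rho L^*L$ and $c_A(H,x)=\|H-A\|^2+x^*Nx$. Define

$$\omega_A(z)=\sup_{w>0}\ \inf_{H\in\mathcal L,\ x}\{c_A(H,x)+w\|Hx-z\|^2\}.$$

Scaling both $H$ and $x$ by $\sqrt w$ shows that the inner infimum is $v(\sqrt wA,wz)/w$. Hence $\omega_A$ is convex. It also satisfies $0\le\omega_A(Hx)\le c_A(H,x)$, so it is finite. Letting $w\to\infty$, we obtain for every $z$ a sequence with

$$H_kx_k\to z,\qquad\limsup_k c_A(H_k,x_k)\le\omega_A(z). \tag{5.1}$$

Let $\mathcal Z$ be the sum of all invariant subspaces that are contained in an eigenspace of $N$, and let $\mathcal W=\mathcal Z^\perp$. Both subspaces are preserved by $\mathcal L$ and by $N$. On $\mathcal Z$ the matrix $N$ commutes with $\mathcal L$, so $\mathcal W\ne\{0\}$. Let $\nu$ be the smallest eigenvalue of $N$ on $\mathcal W$, and let $\mathcal X\subseteq\mathcal W$ be the corresponding eigenspace. By construction, $\mathcal X$ contains no nonzero invariant subspace. We distinguish two cases.

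**Case I: $\nu=0$.** There are $x_0\in\mathcal X$ and $H\in\mathcal L$ such that $z=Hx_0\notin\mathcal X$, and hence $Nz\neq0$. Take $A=I$. For all real $t$ we have $\omega_I(tz)\le c_I(H,tx_0)=\|H-I\|^2$. A convex function that is bounded on a line is constant on it, so $\omega_I(z)=\omega_I(0)=0$. In (5.1) we then have $H_k\to I$, $x_k\to z$ and $x_k^*Nx_k\to0$. This contradicts $Nz\ne0$.

**Case II: $\nu>0$.** Rescaling $x$ only rescales the argument of $\omega_A$, so we may assume $\nu=1$. Let $R$ be the inverse of $N$ on $\mathcal W$. Then $0\prec R\preceq I$ on $\mathcal W$, and $R$ fixes exactly the vectors of $\mathcal X$.

Take $y$ and $P$ from Lemma 5.1; by (ii) and (iii), $y\in\mathcal W$. Define a self-adjoint real-linear operator $\mathcal Q$ on $\mathcal L$ by

$$\langle C,\mathcal QH\rangle=\operatorname{Re}\,y^*CRH^*y .$$

Its range lies in $P\mathcal L$, and

$$0\le\langle H,\mathcal QH\rangle\le\|H^*y\|^2=\|PH\|^2\le\|H\|^2 .$$

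So its eigenvalues lie in $[0,1]$, and the eigenspace for the eigenvalue $1$ is

$$\mathcal V=\{\Delta\in P\mathcal L:\ \Delta^*y\in\mathcal X\}.$$

By Lemma 5.1(ii), $\mathcal V\ne\{0\}$ and $P\notin\mathcal V$. Hence $\mathcal Q$ has an eigenvector $G\in P\mathcal L$ with eigenvalue $\mu\in[0,1)$ and $\langle G,P\rangle\ne0$. Put $K=I-P+G$, which is orthogonal to $\mathcal V$, and define the real-linear map

$$B(\Delta)=KR\Delta^*y+\Delta RK^*y\qquad(\Delta\in\mathcal V).$$

*Claim: $B$ is injective.* Suppose that $B(\Delta)=0$ for some nonzero $\Delta\in\mathcal V$. We have $R\Delta^*y=\Delta^*y$ and $K^*y=G^*y$. Multiplying $B(\Delta)=0$ by $I-P$ gives $(I-P)\Delta^*y=0$. By Lemma 5.1(i), this means $\Delta=P\Delta P$.

Multiplying by $P$ gives $GR\Delta^*y+\Delta RG^*y=0$. Applying $\operatorname{Re}\,y^*C(\cdot)$ to this identity, for arbitrary $C\in\mathcal L$, yields

$$0=\langle CG,\mathcal Q\Delta\rangle+\langle C\Delta,\mathcal QG\rangle=\langle C,\ \Delta G^*+\mu G\Delta^*\rangle .$$

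Thus $\Delta G^*=-\mu(\Delta G^*)^*$. Since $\mu<1$, comparing norms gives $\Delta G^*=0$.

By Lemma 5.1(iii), $y=C\Delta^*y$ for some $C\in\mathcal L$, and (i) then gives $\Delta C^*=P$. So $\Delta=P\Delta P$ maps the range of $P$ bijectively onto itself. From $\Delta PG^*=0$ we get $PG^*=0$, contradicting $\langle G,P\rangle\ne0$. The claim is proved.

We may therefore choose $s>0$ such that $s\|B(\Delta)\|>2$ for all $\Delta\in\mathcal V$ of norm one. Take $A=s(K-\mathcal QK)$. For $H\in\mathcal L$ and $x\in\mathcal W$, completing squares gives

$$c_A(H,x)-2\operatorname{Re}y^*Hx=\langle H-sK,(\mathrm{id}-\mathcal Q)(H-sK)\rangle+\|N^{1/2}(x-RH^*y)\|^2+\gamma \tag{5.2}$$

with a constant $\gamma$. The minimum value of (5.2) is $\gamma$. It is attained exactly when $H=sK+\Delta$ with $\Delta\in\mathcal V$, and $x=RH^*y$. At such a point $Hx$ equals

$$z(\Delta)=s^2KRK^*y+sB(\Delta)+\Delta\Delta^*y\in\mathcal W .$$

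Fix $\Delta_0\in\mathcal V$ of norm one, and let $m$ be the midpoint of $z(\Delta_0)$ and $z(-\Delta_0)$. Convexity of $\omega_A$ gives $\omega_A(m)-2\operatorname{Re}y^*m\le\gamma$.

Take a sequence (5.1) for $m$ and project the vectors $x_k$ onto $\mathcal W$. This preserves (5.1). The sequence is now bounded, because $N\succeq I$ on $\mathcal W$. Any limit point satisfies $Hx=m$ and minimizes (5.2). Hence $m=z(\Delta)$ for some $\Delta\in\mathcal V$, that is,

$$sB(\Delta)+\Delta\Delta^*y=\Delta_0\Delta_0^*y. \tag{5.3}$$

Now $\operatorname{Re}y^*B(\Delta)=2\langle K,\mathcal Q\Delta\rangle=2\langle K,\Delta\rangle=0$. Taking the inner product of (5.3) with $y$ gives $\|\Delta\|=\|\Delta^*y\|=\|\Delta_0^*y\|=1$. But then (5.3) implies $s\|B(\Delta)\|\le2$, contrary to the choice of $s$. □

### 5.2 A Complexity Dichotomy

Fix a real ∗-algebra $\mathcal L_0$ with a rational basis, a rational matrix $L_0$ and a rational $\rho>0$. Let $\mathcal P(\mathcal L_0,L_0)$ be the following class of problems (2.3). The structure $\mathcal L$ consists of the block diagonal matrices with $k$ independent blocks from $\mathcal L_0$, and $L=I_k\otimes L_0$. The input consists of $k$ and rational $A\in\mathcal L$, $M$ and $b$.

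**Theorem 5.2** *(i) If $L_0^TL_0$ commutes with $\mathcal L_0$, then $\mathcal P(\mathcal L_0,L_0)$ can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii) Otherwise there is a constant $\delta>0$ such that computing the optimal value within additive error $\delta$ is NP-hard (under Turing reductions).*

**Proof:** Part (i) follows from Theorem 4.1.

For (ii), let $v$ refer to the pair $(\mathcal L_0,L_0)$. The function $\sqrt v$ is an infimum of 1-Lipschitz functions of $(A,b)$, so $v$ is continuous. By Theorem 5.1, there are rational $A_0\in\mathcal L_0$, $c$ and $d$ with

$$v(A_0,c+d)+v(A_0,c-d)<2v(A_0,c).$$

For $\sigma>0$ and $u\in\mathbb R$ define the even, continuous and coercive function

$$\psi_\sigma(u)=v(A_0,c+ud)+v(A_0,c-ud)+\sigma^2u^2 .$$

Let $h(\sigma)\le h'(\sigma)$ be its smallest and largest nonnegative minimizers. Choose $\sigma_0>0$ with $\psi_{\sigma_0}(1)<\psi_{\sigma_0}(0)$, so that $h(\sigma_0)>0$. If $\sigma<\sigma'$, adding the two optimality inequalities gives $h'(\sigma')\le h(\sigma)$.

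Suppose that $h'(\sigma)\ge2h(\sigma)$ for every rational $\sigma\in(\sigma_0/2,\sigma_0)$. Chaining $j$ such values would give $h(\sigma_0/2)\ge2^jh(\sigma_0)$ for every $j$, which is impossible. So there are a rational $\sigma>0$ and a number $\alpha>0$ with $\alpha<h(\sigma)\le h'(\sigma)<2\alpha$. Write $\psi=\psi_\sigma$. By continuity and coercivity, there is $\delta_1>0$ such that

$$\psi(u)\ge\min\psi+\delta_1\qquad\text{whenever }|u|\notin(\alpha,2\alpha). \tag{5.4}$$

We reduce from positive 2-in-4-SAT, which is NP-complete by Schaefer's theorem [17]. An instance is a list $\mathcal T$ of quadruples from $\{1,\dots,r\}$. The question is whether signs can be assigned to $1,\dots,r$ so that every quadruple has two signs of each kind. Put

$$V(\mathcal T)=\min_{u\in\mathbb R^r}\Big\{\sum_{i=1}^r\psi(u_i)+\sum_{T\in\mathcal T}\Big(\sum_{i\in T}u_i\Big)^2\Big\}.$$

If suitable signs exist, then $u_i=\pm h(\sigma)$ shows that $V(\mathcal T)=V(\emptyset)=r\min\psi$.

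Suppose they do not exist, and consider any $u$. Either (5.4) applies to some $u_i$, or all $|u_i|$ lie in $(\alpha,2\alpha)$. In the latter case some quadruple has at least three equal signs, and its sum has modulus at least $3\alpha-2\alpha=\alpha$. Therefore

$$V(\mathcal T)\ge V(\emptyset)+\min\{\delta_1,\alpha^2\}.$$

With $\delta=\min\{\delta_1,\alpha^2\}/5$, approximations of $V(\mathcal T)$ and $V(\emptyset)$ within $\delta$ decide the instance.

It remains to express $V(\mathcal T)$ as an optimal value in $\mathcal P(\mathcal L_0,L_0)$. Take $k=2r$ and $A=I_k\otimes A_0$. Denote the blocks of $z=(A+E)x$ by $z_1,z_1',\dots,z_r,z_r'$. By the definition of $\psi$, the number $V(\mathcal T)$ is the infimum over $(E,x,u)$ of $\|E\|^2+\rho\|Lx\|^2$ plus

$$\sum_{i=1}^r\big(\|z_i-c-u_id\|^2+\|z_i'-c+u_id\|^2+\sigma^2u_i^2\big)+\sum_{T\in\mathcal T}\Big(\sum_{i\in T}u_i\Big)^2 .$$

This expression has the form $\|M_0z+Cu-b_0\|^2$ with rational data. Its minimum over $u$ is $\|Mz-b\|^2$, where $M=(I-CC^\dagger)M_0$ and $b=(I-CC^\dagger)b_0$ are computable in polynomial time. □

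The observation matrix is essential in part (ii). For $M=I$ the problem splits into $k$ problems of fixed size.

## 6 Solution of the Constrained Problem

Given $\alpha_1,\dots,\alpha_p>0$, consider the constrained structured TLS problem

$$\text{(CSTLS):}\qquad\inf_{E\in\mathcal L,\ x}\{f((A+E)x)+\|E\|^2:\ \|L_jx\|^2\le\alpha_j,\ j=1,\dots,p\}.$$

Its dual function is

$$q(\lambda)=\inf_{E\in\mathcal L,\ x}\Big\{f((A+E)x)+\|E\|^2+\sum_j\lambda_j(\|L_jx\|^2-\alpha_j)\Big\},\qquad\lambda\ge0 .$$

Evaluating $q$ is a problem of the form (2.2), in which $L$ stacks the matrices $\sqrt{\lambda_j}L_j$. The next theorem extends [6, Theorem 6.2].

**Theorem 6.1 (Strong duality)** *Let each $L_j$ satisfy (2.1), and let $f$ be finite, convex and bounded below. Then $q$ attains its maximum over $\lambda\ge0$, and this maximum equals the optimal value of (CSTLS).*

*If in addition $A$ is nonsingular and $f$ is strictly convex and coercive, then for every maximizer $\lambda^*$ the unique minimizer in the definition of $q(\lambda^*)$ solves (CSTLS).*

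**Proof:** Let $\pi(t)$ be the optimal value of (CSTLS) with bounds $t\ge0$. It is finite and nonincreasing. It is convex by Theorem 3.1, because

$$\pi(t)=\inf\{f(z)+\operatorname{tr}D:(z,D,t)\in\mathcal K\}.$$

At the interior point $\alpha$ it therefore has a subgradient $-\lambda$ with $\lambda\ge0$. For any $(E,x)$, with $t_j=\|L_jx\|^2$,

$$f((A+E)x)+\|E\|^2\ge\pi(t)\ge\pi(\alpha)-\lambda^T(t-\alpha).$$

Thus $q(\lambda)\ge\pi(\alpha)$, and weak duality gives the first assertion.

For the second, repeat the proof of Theorem 4.2 with the term $\rho\varphi$ replaced by the closed convex constraints $\varphi_j(z,S)\le\alpha_j$. These are preserved when $S$ is replaced by $S+\eta I$, so the same argument shows that (CSTLS) has an optimal solution. Since there is no duality gap, this solution minimizes the Lagrangian at $\lambda^*$. That minimizer is unique by Theorem 4.2. □

## 7 Implementation

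Semidefinite programming is too expensive for large images. We therefore describe a first order method for (2.3) with an SD structure and arbitrary $M$. Let

$$QAQ^*=\operatorname{diag}(a),\qquad\rho\,QL^*LQ^*=\operatorname{diag}(\nu),$$

and assume that $\operatorname{Null}(A)\cap\operatorname{Null}(L)=\{0\}$.

By Corollary 3.1, problem (2.3) is the convex problem of minimizing $\|Mz-b\|^2+\Omega(z)$. The function $\Omega$ is independent of the coordinates $(Qz)_i$ with $\nu_i=0$ and coercive in the others. Hence a minimizer $z^*$ exists.

The proximal step for $\Omega$, namely $\min_z\{w\|z-c\|^2+\Omega(z)\}$, is a weighted RSTLS problem of the type solved in [6]. With $\hat c=Qc$ it splits into the scalar problems

$$\min_{h,\xi\in\mathbb F}\ |h-a_i|^2+w|h\xi-\hat c_i|^2+\nu_i|\xi|^2. \tag{7.1}$$

If $\nu_i=0$, the solution is $h=a_i$ and $\xi=\hat c_i/a_i$. Otherwise $\xi=w\bar h\hat c_i/(\nu_i+w|h|^2)$, and $h$ can be taken with the phase of $a_i$ (any phase if $a_i=0$). Its modulus $r$ minimizes

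$$(r-|a_i|)^2+\frac{w\nu_i|\hat c_i|^2}{\nu_i+wr^2}\qquad\text{over }\big[\,|a_i|,\ |a_i|+\sqrt w\,|\hat c_i|\,\big].$$

For $r>0$ the derivative has the sign of the increasing function

$$(1-|a_i|/r)(\nu_i+wr^2)^2-w^2\nu_i|\hat c_i|^2,$$

so $r$ is found by bisection. Using this step in the accelerated proximal gradient method of Beck and Teboulle [8] gives the following algorithm.

**Algorithm INCOMPLETE-RSTLS** $(Q,A,L,M,b,\rho)$

**Step 1.** Choose $w>0$ with $M^*M\preceq wI$. Set $y^1=z^0=0$ and $s_1=1$.

**Step 2.** For $k=1,2,\dots$:

- Set $c=y^k-M^*(My^k-b)/w$, and solve (7.1) for every $i$ to obtain vectors $h$ and $\xi$.
- Set $E^k=Q^*\operatorname{diag}(h-a)Q$, $x^k=Q^*\xi$ and $z^k=(A+E^k)x^k$.
- Set $s_{k+1}=\big(1+\sqrt{1+4s_k^2}\big)/2$ and $y^{k+1}=z^k+\frac{s_k-1}{s_{k+1}}(z^k-z^{k-1})$.

Suppose the scalar problems are solved exactly. Then $\|E^k\|^2+\rho\|Lx^k\|^2=\Omega(z^k)$. The gradient of $\|Mz-b\|^2$ has Lipschitz constant $2w$, so by [8, Theorem 4.4] the value of $(E^k,x^k)$ exceeds the *global* minimum of (2.3) by at most

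$$\frac{4w\|z^*\|^2}{(k+1)^2}.$$

For Fourier or cosine structures with $M$ a selection of rows, we can take $w=1$. Each iteration then costs $O(n\log n)$ operations and $n$ scalar bisections. We have not carried out numerical experiments.
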